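# When Can Bids Reject Common Values?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we observe the bids in first-price auctions and assume nothing about what the bidders know. This paper asks which bid distributions are incompatible with a pure common value. With two bidders, in every equilibrium without ties and under every information structure, the identity of the winner is a fair coin independent of the price. This law follows from an explicit family of revenue inequalities. For any positive bid density on a square, these inequalities are necessary and sufficient for a common value. Moreover, their maximal violation equals the smallest expected gap between the bidders' values that is consistent with the data. With three or more bidders the restrictions disappear: after adding a constant to all bids, every positive Lipschitz bid density on a cube arises from a bounded nonnegative common value. For i.i.d. bids we determine exactly what nonnegativity implies. Finally, we give a lower confidence bound on the two-bidder value gap that is valid in finite samples, takes linear time, and converges at rate $\log N/\sqrt N$.

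## 1 Introduction

Recent work in auction econometrics asks what can be learned from bids when the bidders' information is unknown. Syrgkanis, Tamer and Ziani (2017), henceforth STZ, use the Bayes-correlated equilibria of Bergemann and Morris (2016) to describe the identified set of a common value model by a linear program. They note that the model is rejected if this set is empty, and they apply this check to two-bidder offshore oil auctions.

In this paper we ask what that check tests. Which features of the bids can no common value and no information structure explain? When the model is rejected, how far from common must the values be? Since the information structure is a very rich nuisance parameter, one might expect almost nothing to be ruled out. For smooth bid densities this is correct with three or more bidders. It is far from correct with two.

The starting point is a pair of deviations. Bidder 1 could lower all of his bids by $\epsilon$, and bidder 2 could raise all of hers by $\epsilon$. Ties aside, exactly one of these two unilateral deviations wins in each auction. So when we add the two incentive constraints, a common value cancels. With general values $v_1,v_2$, what remains is
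$$\mathbb E|v_1-v_2|\ \ge\ \epsilon\,\big(2\Pr[b_1-b_2\ge\epsilon]-1\big).$$
Thus, under common values and without ties, no informational advantage lets a bidder win more than half of the auctions. We show that this holds at every price (Theorem 3).

The constant shift can be replaced by any monotone reduction of one bidder's bids, which we call a *handicap*. Our main result is that handicaps exhaust the empirical content of the model (Theorem 4). For an arbitrary positive bid density, correlated or asymmetric, the largest revenue losses from handicapping the two bidders add up to the sharp lower bound on $\mathbb E|v_1-v_2|$. The proof constructs the values from a transport between nested intervals.

A third bidder destroys the cancellation, and no location-invariant restriction takes its place (Theorem 7). For example, one of three bidders can win 99% of the auctions. For smooth positive densities, a rejection must therefore rest on assumptions about the value distribution, such as bounds on its support. Theorem 9 gives the exact content of the bound $v\ge0$ for i.i.d. bids.

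The closest work is STZ, whose program decides feasibility on a finite grid but does not describe the feasible bid distributions. Bergemann, Brooks and Morris (2017) fix the value distribution and use upward deviations to bound the winning bid. Our restrictions pair upward with downward deviations and do not involve the value distribution.

Special cases of the fair coin law are known. Engelbrecht-Wiggans, Milgrom and Weber (1983) show that an informed bidder and an uninformed rival have the same bid distribution, and Hendricks and Porter (1988) take this model to data. The same symmetrization holds with independent signals (Hafalir and Krishna, 2008; Cheng and Tan, 2010). In a smooth monotone equilibrium the law follows by cancelling the value at a tie from the two first-order conditions, as in the affiliated model of Parreiras (2006). We need no assumption on signals or strategies, and we know of no earlier converse.

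The literature on testing usually takes private values as the null. Laffont and Vuong (1996) show that symmetric affiliated models cannot be distinguished from private values when the number of bidders is fixed. Tests therefore use variation in participation (Haile, Hong and Shum, 2003) or ex post values (Hendricks, Pinkse and Porter, 2003). We study the opposite null, using bids alone. On the methodological side, refuting a correlated equilibrium by adding incentive constraints goes back at least to Nau and McCardle (1990). Transport methods appear in partial identification in Galichon and Henry (2011), and in the mainly single-agent analysis of Doval, Eilat, Liu and Zhou (2025).

Section 2 sets up the model. Sections 3 and 4 treat two bidders and three or more bidders. Section 5 turns to inference, and Section 6 concludes. The Appendix proves a lemma on marginals.

## 2 Bayes-Correlated Equilibria and the Testing Question

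There are $n$ risk-neutral bidders in a first-price auction with uniform tie-breaking. Any real bid may be submitted. We choose units so that the observed bids lie in $[0,1]$, and a negative bid then amounts to staying out. Let $q_i(b)$ be the probability that $i$ wins at the bid profile $b$. The state is a vector $(v_1,\dots,v_n)$ of integrable values, and no bidder need know his own value.

**Definition 1.** A joint distribution of values and bids is a *Bayes-correlated equilibrium* (BCE) if, for every $i$ and every bounded Borel function $d$,
$$\mathbb E\big[(v_i-b_i)\,q_i(b)\big]\ \ge\ \mathbb E\big[(v_i-d(b_i))\,q_i(d(b_i),b_{-i})\big].\tag{1}$$
It *rationalizes* its bid marginal $\phi$. It has *common values* if $v_1=\dots=v_n$ almost surely.

Every Bayes-Nash equilibrium under every information structure satisfies (1), since a bidder can apply $d$ to the bid he was about to submit. Mixtures also satisfy (1), so information may vary across auctions. Conversely, a BCE is a Bayes-Nash equilibrium of the game in which bidder $i$'s signal is $b_i$. Our question is which $\phi$ are rationalized with common values.

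The constructions below use the following notation. Suppose that $\phi$ has a density, also written $\phi$. For an integrable function $M$ on $[0,1]^n$, let $M^{(i)}(x,z)$ be the density of $(b_i,\max_{j\ne i}b_j)$ under the signed measure $M(b)\,db$. Define
$$P_i(x,z)=\int_0^z\phi^{(i)}(x,t)\,dt,\qquad a_i(x,z)=\frac{\partial}{\partial z}\big[zP_i(x,z)\big]=P_i(x,z)+z\,\phi^{(i)}(x,z).$$
Thus $a_i(x,z)$ is the marginal payment, at bid $z$, of a bidder whose equilibrium bid is $x$.

**Lemma 1.** *Let $\phi>0$ almost everywhere on $[0,1]^n$. Suppose that integrable functions $M_1,\dots,M_n$ satisfy*
$$\int_x^z\big(M_i^{(i)}(x,t)-a_i(x,t)\big)\,dt\le0\tag{2}$$
*for every $i$, almost every $x$, and all $z\in[0,1]$, where the integral is oriented. Then $v_i=M_i(b)/\phi(b)$ defines a BCE that rationalizes $\phi$.*

*Proof.* The payoff from bidding $z\in[0,1]$ when $b_i=x$, multiplied by the density of $b_i$ at $x$, is $\int_0^z(M_i^{(i)}-a_i)(x,t)\,dt$. By (2) it is maximized at $z=x$. A bid outside $[0,1]$ does no better than the nearest endpoint. ∎

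## 3 Auctions with Two Bidders

### 3.1 Handicap Inequalities

In this subsection $\phi$ is any distribution on $[0,1]^2$. It may have atoms and ties.

**Definition 2.** A *handicap* is a nondecreasing function $\tau:[0,1]\to\mathbb R$ with $\tau(x)\le x$. Its inverse is $\sigma(y)=\sup\{x\in[0,1]:\tau(x)<y\}$, with $\sup\emptyset=0$. Its *revenue loss* at bids $(x,y)$ is
$$g_\tau(x,y)=\max(x,y)-\tau(x)\,1\{y\le\tau(x)\}-\sigma(y)\,1\{y>\tau(x)\}.$$

Note that $\sigma(y)\ge y$. We can think of replaying the recorded auction. The first bidder wins if his reduced bid $\tau(x)$ still reaches $y$, and he pays that reduced bid. Otherwise the second bidder wins and pays her inflated bid $\sigma(y)$. Let
$$\Delta_1=\sup_\tau\mathbb E\,g_\tau(b_1,b_2),\qquad\Delta_2=\sup_\tau\mathbb E\,g_\tau(b_2,b_1),\qquad\Delta(\phi)=\Delta_1+\Delta_2.$$
These numbers depend only on the bids. They are nonnegative, because the identity handicap has $g_\tau=0$.

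**Lemma 2.** *Every BCE that rationalizes $\phi$ satisfies $\mathbb E|v_1-v_2|\ge\Delta(\phi)$.*

*Proof.* Fix $\tau$ and put $I=1\{b_2\le\tau(b_1)\}$. Let bidder 1 deviate to $\tau(b_1)+\eta$. The set $\{x:\tau(x)<b_2\}$ is either $[0,\sigma(b_2)]$ or $[0,\sigma(b_2))$. Let bidder 2 deviate to $\sigma(b_2)+\eta$ in the first case and to $\sigma(b_2)-\eta$ in the second.

As $\eta\downarrow0$, the winning probabilities of these deviations converge pointwise to $I$ and $1-I$. Adding the two inequalities (1) and using dominated convergence gives
$$\mathbb E\,g_\tau(b_1,b_2)\le\mathbb E\big[(v_1-v_2)(q_1-I)\big].$$
If $q_1=0$ then $I=0$, and otherwise $q_1\ge1/2$. Hence $|q_1-I|\le q_1$, and $\Delta_1\le\mathbb E[|v_1-v_2|\,q_1]$. Adding the corresponding bound on $\Delta_2$ proves the claim. ∎

Small handicaps give a restriction on the winner and the price $p=\max(b_1,b_2)$ alone.

**Theorem 3 (Fair coin law).** *In every two-bidder BCE with common values, and for every Borel set $A$,*
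$$\big|\Pr[b_1>b_2,\ p\in A]-\Pr[b_2>b_1,\ p\in A]\big|\le\Pr[b_1=b_2,\ p\in A].$$
*In particular, if ties have probability zero, then each bidder wins with probability $1/2$, and the identity of the winner is independent of the price.*

*Proof.* Let $f$ be Lipschitz and strictly positive on $[0,1]$. For small $\epsilon>0$, $\tau(x)=x-\epsilon f(x)$ is a continuous handicap. If $y\le\tau(x)$, then $g_\tau(x,y)=\epsilon f(x)$. If $y>\tau(x)$, then $\tau(\sigma(y))\le y$ by continuity, so $0\le\sigma(y)-y\le\epsilon f(\sigma(y))$. In that case
$$g_\tau(x,y)\ge y-\sigma(y)\ge-\epsilon f(y)-O(\epsilon^2),$$
uniformly in $(x,y)$. Lemma 2 gives $\mathbb E\,g_\tau\le0$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$,
$$\mathbb E\big[f(p)\,1\{b_1>b_2\}\big]\le\mathbb E\big[f(p)\,1\{b_2\ge b_1\}\big].$$
This extends by uniform approximation to all continuous $f\ge0$, and hence to indicators of Borel sets. Exchanging the bidders completes the proof. ∎

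**Remark 1 (Winner and price data).** If only the winner and the price are recorded, and the price has a continuous density, there is nothing else to test. By Lemma 1 and rescaling, i.i.d. uniform bids on $[c,c']$ are rationalized by $v=2p-c$. Their price density is proportional to the ramp $(p-c)1_{[c,c']}(p)$.

Every continuous density is a countable mixture of such ramps. To see this, write it as a countable sum of positive multiples of indicators of intervals, and subtract from each term the largest ramp beneath it on that interval. This removes half of the mass, and we repeat with the remainders. The corresponding mixture of equilibria has the given price density, no ties, and a fair coin for a winner.

### 3.2 Sharpness

We now show that no other combination of deviations gives a further restriction.

**Theorem 4.** *Let $\phi$ have a density that is positive almost everywhere on $[0,1]^2$. Then*
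$$\min\ \mathbb E|v_1-v_2|=\Delta(\phi),$$
*where the minimum is over all BCE that rationalize $\phi$. It is attained with $v_1,v_2\ge\min(b_1,b_2)$. In particular, $\phi$ is rationalized with common values if and only if no handicap of either bidder lowers expected revenue.*

*Proof.* By Lemma 2 it suffices to construct a BCE with $\mathbb E|v_1-v_2|\le\Delta(\phi)$. Write $(x,y)=(b_1,b_2)$ and $\Omega=\{0\le y\le x\le1\}$. Bidder 1's downward constraints and bidder 2's upward constraints in (2) involve only $\Omega$. The other constraints involve only the opposite triangle. By symmetry it is enough to define values on $\Omega$ that contribute at most $\Delta_1$ to $\mathbb E|v_1-v_2|$.

On $\Omega$ define the nonnegative integrable functions
$$\alpha(x,y)=a_1(x,y)-y\phi(x,y)=P_1(x,y),$$
$$\beta(x,y)=a_2(y,x)-y\phi(x,y)=P_2(y,x)+(x-y)\phi(x,y).$$
We use the same letter for a density and its measure. We look for values $v_i=y+S_i/\phi$ with $S_i\ge0$. The constraints (2) become
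$$\int_z^xS_1(x,y)\,dy\ge\int_z^x\alpha(x,y)\,dy\qquad\text{for a.e. }x\text{ and all }z\in[0,x],\tag{3}$$
$$\int_y^zS_2(x,y)\,dx\le\int_y^z\beta(x,y)\,dx\qquad\text{for a.e. }y\text{ and all }z\in[y,1].\tag{4}$$

*Step 1: lower sets correspond to handicaps.* Order $\Omega$ by inclusion of intervals: $(x',y')\preceq(x,y)$ if $[y',x']\subseteq[y,x]$. Let $L$ be a lower set, meaning that it contains every point below one of its points. Put
$$\tau(x)=\inf\big(\{y:(x,y)\in L\}\cup\{x\}\big).$$
Suppose that $x'<x$ and $(x,y)\in L$. Then either $y\ge x'$ or $(x',y)\in L$, and in both cases $\tau(x')\le y$. Also $\tau(x')<x$. So $\tau$ is a handicap, and $L$ coincides with $\{\tau(x)<y\le x\}$ up to a null set.

Integrating first in $y$ and first in $x$, respectively,
$$\iint_La_1(x,y)=\int_0^1\big[xP_1(x,x)-\tau(x)P_1(x,\tau(x))\big]dx,$$
$$\iint_La_2(y,x)=\int_0^1\big[\sigma(y)P_2(y,\sigma(y))-yP_2(y,y)\big]dy.$$
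Subtracting gives
$$\alpha(L)-\beta(L)=\mathbb E\,g_\tau(b_1,b_2)\le\Delta_1.\tag{5}$$

*Step 2: transport to subintervals.* We use the following theorem of Strassen (1965); see Kamae, Krengel and O'Brien (1977, Theorem 1). Let $\mu,\nu$ be finite measures of equal mass on a Polish space with a closed partial order. If $\mu(L)\le\nu(L)$ for every closed lower set $L$, then some measure with marginals $\mu$ and $\nu$ is concentrated on $\{(s,s'):s'\preceq s\}$.

Add to $\Omega$ an isolated least element $\bot$ and an isolated greatest element $\top$. Set
$$\mu=\alpha+\big(\Delta_1+\beta(\Omega)-\alpha(\Omega)\big)\delta_\top,\qquad\nu=\beta+\Delta_1\delta_\bot.$$
These measures have equal mass, and $\mu\ge0$ by (5). A nonempty lower set contains $\bot$, and it contains $\top$ only if it is the whole space. So (5) gives the hypothesis of Strassen's theorem.

Let $\gamma$ be the restriction of the resulting measure to $\Omega\times\Omega$. It is concentrated on pairs $((x,y),(x',y'))$ with
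$$y\le y'\le x'\le x.\tag{6}$$
Its marginals satisfy $\alpha_0\le\alpha$ and $\beta_0\le\beta$. The part of $\alpha$ that was discarded was matched with $\bot$, so $(\alpha-\alpha_0)(\Omega)\le\Delta_1$.

*Step 3: absolute continuity.* We will place the value carried by each pair at its *corner* $(x,y')\in\Omega$. For this, the image of $\gamma$ under the corner map must have a density.

The open set $\{y<y',\ x'<x\}\subset\mathbb R^4$ is a countable disjoint union of half-open dyadic cubes. Each is the product of a square in $(x,y)$ and a square in $(x',y')$. On each cube of positive mass, replace the restriction of $\gamma$ by the product of its two marginals, divided by its mass. This preserves $\alpha_0$, $\beta_0$ and (6).

On each cube, $x$ and $y'$ are now independent and each has a density, so the corner has a density. Outside the cubes we have $y=y'$ or $x=x'$. There the corner equals $(x,y)$ or $(x',y')$, so its distribution is dominated by $\alpha_0+\beta_0$. Hence the image of $\gamma$ has a density $S\ge0$.

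*Step 4: the incentive constraints.* For any Borel set $A$ and any $z$, (6) gives
$$S(A\times[z,1])=\gamma(x\in A,\ y'\ge z)\ge\gamma(x\in A,\ y\ge z)=\alpha_0(A\times[z,1]),$$
$$S([0,z]\times A)=\gamma(x\le z,\ y'\in A)\le\gamma(x'\le z,\ y'\in A)=\beta_0([0,z]\times A).$$
Take rational $z$ and then use continuity in $z$. It follows that $S$ satisfies (3) with $\alpha_0$ in place of $\alpha$, and (4) with $\beta_0$ in place of $\beta$. Therefore $S_1=S+\alpha-\alpha_0$ and $S_2=S$ satisfy (3) and (4). Finally,
$$\iint_\Omega|v_1-v_2|\,\phi=(\alpha-\alpha_0)(\Omega)\le\Delta_1.\qquad∎$$

### 3.3 Independent Bids and the Mean Value

For independent bids the optimal handicap is explicit. Let $G_i$ be the distribution function of $b_i$. Let $\xi_i(b)=b+G_j(b)/G_j'(b)$, for $j\ne i$, be the inverse bid function of Guerre, Perrigne and Vuong (2000).

**Corollary 5.** *Let the bids be independent with positive densities on $(0,1)$, and let $\xi_1,\xi_2$ be nondecreasing. Denote the winner by $w$ and the loser by $\ell$. Then*
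$$\min\ \mathbb E|v_1-v_2|=\mathbb E\big[(\xi_w(b_\ell)-\xi_\ell(b_w))_+\big].$$

*Proof.* Here $\alpha-\beta=(\xi_1(y)-\xi_2(x))\,\phi$. The subset of $\Omega$ on which $\xi_1(y)>\xi_2(x)$ is a lower set. The equality in (5) holds for every nonnegative handicap, and replacing $\tau$ by $\max(\tau,0)$ changes $g_\tau$ only at $y=0$. Hence $\Delta_1=\iint_\Omega(\alpha-\beta)_+$. The other triangle is symmetric. ∎

**Example.** Let $G_1(b)=b^2$ and $G_2(b)=b$. Then $\xi_1(b)=2b$ and $\xi_2(b)=3b/2$. The best handicap of bidder 1 is $\tau(x)=3x/4$, and it lowers revenue from $24/32$ to $23/32$. Since $\Delta_2=0$, the sharp lower bound on $\mathbb E|v_1-v_2|$ is $1/32$.

**Remark 2 (Bidder labels).** In their application, STZ label the two bidders at random. This makes the fair coin law automatic, and it can hide a rejection altogether. In the example, random labels produce the density $x+y$. For this density $\alpha=xy+y^2/2\le xy+x^2/2\le\beta$ on $\Omega$, so $\Delta=0$. A more informative test labels the bidders by a characteristic that they know before bidding, such as ownership of a neighboring tract.

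The construction also shows what is learned about the mean when the model is accepted. Let $R=\mathbb E\,p$.

**Corollary 6.** *Let $\phi$ be as in Theorem 4, with $\Delta(\phi)=0$. If no upper bound is imposed on the common value, the identified set for its mean is $[R,\,2-R]$.*

*Proof.* Summing (1) over the two bidders for $d=0$ gives $\mathbb Ev\ge R$. For $d=1$ it gives $\mathbb Ev-R\ge2(\mathbb Ev-1)$.

Conversely, in the proof of Theorem 4 we now have $\alpha_0=\alpha$. For $\lambda\in[0,1]$, the choice $S_1=S_2=S+\lambda(\beta-\beta_0)$ satisfies (3) and (4). With $R_i=\mathbb E[b_iq_i]$, the contribution of $\Omega$ to the mean is
$$(1-\lambda)\iint_\Omega a_1(x,y)+\lambda\iint_\Omega a_2(y,x)=(1-\lambda)R_1+\lambda(1-R_2).$$
Adding the other triangle gives $\mathbb Ev=(1-\lambda)R+\lambda(2-R)$. ∎

## 4 Auctions with Three or More Bidders

### 4.1 Rationalizing an Arbitrary Density

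When bidder 1 has two rivals, their upward deviations also take the object from each other. The surplus on those events does not cancel, and it can have either sign. This freedom is enough to rationalize any smooth positive density.

**Theorem 7.** *Let $n\ge3$, and let $\phi$ be a strictly positive Lipschitz density on $[0,1]^n$. Then $\phi$ is rationalized with a bounded common value, which may be negative. Consequently, for all sufficiently large $c$, the distribution of $(b_1+c,\dots,b_n+c)$ is rationalized with a bounded nonnegative common value.*

In particular, every strictly positive vector of winning probabilities occurs without ties. The proof uses the following lemma, which is proved in the Appendix.

**Lemma 8.** *Let $n\ge3$. Let $r_1,\dots,r_n$ be $\Lambda$-Lipschitz functions on $[0,1]$ with $\int_0^1r_j=0$ for all $j$ and $\sum_jr_j(1)=0$. Then there are functions $h_i$ of $(t_k)_{k\ne i}\in[0,1]^{n-1}$, bounded by $C_n\Lambda$, such that:*

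1. *the image of $h_i(t)\,dt$ under $t\mapsto\max_kt_k$ is zero, for every $i$;*
2. *the $t_j$-marginals of the functions $h_i$, $i\ne j$, sum to $r_j$, for every $j$.*

*Proof of Theorem 7.* Let $\Phi(w)=\Pr[\max_ib_i\le w]$. We construct a bounded function $M$ such that, for every $j$ and almost everywhere,
$$M^{(j)}(x,z)=a_j(x,z)-\frac{2\Phi(z)}{z^2}\,(z-x)_+.\tag{7}$$
This implies (2), so $v=M/\phi$ is the required value. Adding $c$ to the value and to all bids leaves payoffs unchanged, which gives the second claim.

We first satisfy (7) for winners. Rescaling the rivals' bids by $z$ in the integrals that define $P_j$ and $\phi^{(j)}$ shows that
$$a_j(x,z)=(n-1)z^{n-2}e_j(x,z),$$
with $e_j$ Lipschitz on $[0,1]^2$. Let $M_0(b)=e_i(b_i,\max_{k\ne i}b_k)$, where $i$ is the highest bidder. Then $M_0^{(j)}(x,z)=a_j(x,z)$ for $z<x$.

We now correct $M_0$ for losers, separately at each winning bid $w\in(0,1]$. For $x<w$,
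$$M_0^{(j)}(x,w)=w^{n-2}\sum_{i\ne j}\int_{[0,1]^{n-2}}e_i\big(w,\max(x,\,w\max_ks_k)\big)\,ds.$$
Extend this formula to $x=w$ by continuity, and define on $[0,w]$ the residual
$$r^w_j(x)=w^{2-n}\Big[a_j(x,w)-\frac{2\Phi(w)}{w^2}(w-x)-M_0^{(j)}(x,w)\Big].$$
Since $\Phi(w)\le\|\phi\|_\infty w^n$, this function is Lipschitz with a constant independent of $w$. Also
$$r^w_j(w)=(n-1)e_j(w,w)-\sum_{i\ne j}e_i(w,w),$$
so $\sum_jr_j^w(w)=0$.

To compute the integral of $r_j^w$, note that for any bounded $F$,
$$\int_0^wF^{(j)}(x,w)\,dx=\sum_{i\ne j}\int_0^wF^{(i)}(w,z)\,dz.$$
Both sides integrate $F$ over the profiles at which a bidder other than $j$ wins with bid $w$. Taking $F=M_0$ and $F=\phi$ gives
$$\int_0^wM_0^{(j)}(x,w)\,dx=w\sum_{i\ne j}P_i(w,w),\qquad\int_0^wa_j(x,w)\,dx=\Phi(w)+w\sum_{i\ne j}P_i(w,w).$$
Hence $\int_0^wr_j^w=0$.

Apply Lemma 8 to the functions $s\mapsto r_j^w(ws)$. The resulting functions $h_i^w$ are bounded uniformly in $w$, and the formulas in the Appendix are jointly measurable in $w$ and $t$. When $i$ is the highest bidder and $b_i=w$, set
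$$M(b)=M_0(b)+h_i^w(b_{-i}/w).$$
By property 1, the correction leaves $M^{(j)}(x,z)$ unchanged for $z<x$. By property 2, it adds $w^{n-2}r_j^w(x)$ to $M^{(j)}(x,w)$ for $x<w$. This proves (7). ∎

### 4.2 The Content of a Nonnegative Value

The shift in Theorem 7 cannot always be dropped. For i.i.d. bids we can say exactly when it is needed.

**Theorem 9.** *Let $n\ge2$ and $b_i=Q(u_i)$, where the $u_i$ are i.i.d. uniform and $Q:[0,1]\to[0,1]$ is $C^2$ with $Q'>0$. The bids are rationalized with a nonnegative common value if and only if the expected payment $T(u)=u^{n-1}Q(u)$ is convex.*

The monotonicity condition of Guerre, Perrigne and Vuong (2000), in its weak form, says that $T'(u)/u^{n-2}$ is nondecreasing. For $n=2$ the two conditions agree. For $n\ge3$ ours is strictly weaker. Adding $c$ to the bids adds $cu^{n-1}$ to $T$, and this term is linear only when $n=2$.

*Proof. Necessity.* Fix $s<s'$, and let $\mathcal E$ be the event that the two highest quantiles lie in $(s,s')$. Consider moving a bidder's quantile to $s$ whenever it lies in $(s,s')$. This gives up the object exactly when $\mathcal E$ occurs and he is the winner. Moving it to $s'$ instead gains the object at least when $\mathcal E$ occurs and he is second. Summing (1) over bidders and using $v\ge0$,
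$$n\int_s^{s'}\big(T(u)-T(s)\big)du\ \le\ \mathbb E[v\,1_{\mathcal E}]\ \le\ n\int_s^{s'}\big(T(s')-T(u)\big)du.$$
So on every interval the average of $T$ is at most the average of its two endpoint values. A continuous function that is not convex lies strictly above its chord throughout some open interval, which would contradict this.

*Sufficiency.* Let $t=T'$, which is nonnegative and nondecreasing, and let
$$\Sigma(y)=y\,t(y)-(n-1)T(y)=y^nQ'(y).$$
For $0<z\le y$ define
$$\rho(z,y)=\int_z^yt'(w)\exp\Big(-(n-2)\int_w^y\frac{t(u)}{\Sigma(u)}\,du\Big)dw.$$
Then $0\le\rho\le t(1)$, $\rho(z,z)=0$, and
$$\partial_y\rho(z,y)=t'(y)-(n-2)\,t(y)\,\rho(z,y)/\Sigma(y).\tag{8}$$
Put $Z(y)=\int_0^y\rho(z,y)\,dz$. From (8) and $\Sigma'=yt'-(n-2)t$ we get
$$(Z-\Sigma)'=-(n-2)(t/\Sigma)(Z-\Sigma).$$
So $|Z-\Sigma|$ is nonincreasing. It tends to zero as $y\downarrow0$, and hence $Z=\Sigma$. Thus $k(z\mid y)=\rho(z,y)/\Sigma(y)$ is a probability density on $(0,y)$.

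If the second highest quantile is $y$ and the lower ones are $z_1,\dots,z_{n-2}$, set
$$v=\frac{t(y)}{n-1}\prod_{l=1}^{n-2}k(z_l\mid y)\ \ge0.$$
Let $V(x,w)$ be the density of $(u_i,\max_{j\ne i}u_j)$ under the measure $v\,du$. For $w<x$ we have $V(x,w)=t(w)$, which also shows that $v$ is integrable. For $w>x$, either bidder $i$ is second or another bidder is second at some $y\in(x,w)$. By (8),
$$V(x,w)=t(x)+(n-2)\int_x^wt(y)\,k(x\mid y)\,dy=t(w)-\rho(x,w)\le t(w).$$
A bidder at quantile $x$ who bids $Q(w)$ earns $\int_0^w(V(x,s)-t(s))\,ds$. This is maximized at $w=x$, and bids outside the range of $Q$ do no better. ∎

## 5 Inference on the Distance to Common Values

We return to two bidders. In the absence of ties, Theorem 3 already gives exact tests: conditional on the prices in an i.i.d. sample, the winners are independent fair coins. We now use all of the handicap inequalities. As in STZ, validity comes from Hoeffding's inequality, but we do not discretize values or round bids.

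Take $2N$ i.i.d. auctions, with $N\ge2$. Let $\mathcal H_k$ be the set of handicaps that take values in $\{0,1/k,\dots,1\}$ and are constant on each cell $[l/k,(l+1)/k)$, the last cell being closed. Let $K$ be the power of two with $\sqrt N\le K<2\sqrt N$. On the first $N$ auctions, choose $\hat\tau_1,\hat\tau_2\in\mathcal H_K$ to maximize the sample means of $g_\tau(b_1,b_2)$ and $g_\tau(b_2,b_1)$, respectively. Let $\hat\Delta$ be the sample mean of
$$g_{\hat\tau_1}(b_1,b_2)+g_{\hat\tau_2}(b_2,b_1)$$
over the remaining $N$ auctions.

**Theorem 10.** *If the data come from any BCE, then for every $\delta\in(0,1)$,*
$$\Pr\Big[\mathbb E|v_1-v_2|\ge\hat\Delta-\sqrt{8\log(1/\delta)/N}\,\Big]\ge1-\delta.$$
*If $\phi$ has a density bounded by $\Lambda$, then $\mathbb E|\hat\Delta-\Delta(\phi)|\le C_\Lambda\log N/\sqrt N$. The statistic can be computed in $O(N)$ arithmetic operations.*

*Proof. Coverage.* Given the first half of the sample, the summands in $\hat\Delta$ are i.i.d., lie in $[-2,2]$, and have mean at most $\Delta(\phi)$. Hoeffding's inequality and Lemma 2 give the claim.

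*Rate.* Since $\phi$ has a density, we may restrict attention to nonnegative handicaps. For two of them, the area between their graphs equals both $\|\tau-\tau'\|_1$ and $\|\sigma-\sigma'\|_1$. Outside this region the two replays have the same winner, and everywhere $|g_\tau-g_{\tau'}|\le1$. Therefore
$$\mathbb E(g_\tau-g_{\tau'})^2\le\mathbb E|g_\tau-g_{\tau'}|\le3\Lambda\|\tau-\tau'\|_1.\tag{9}$$
Let $\tau^{[k]}\in\mathcal H_k$ equal $\lfloor k\tau(l/k)\rfloor/k$ on cell $l$. By monotonicity, $\|\tau-\tau^{[k]}\|_1\le2/k$. So restricting to $\mathcal H_K$ lowers each $\Delta_i$ by at most $6\Lambda/K$.

For $\tau\in\mathcal H_K$ we have $\tau^{[K]}=\tau$ and $\tau^{[1]}=0$, so
$$g_\tau=g_0+\sum_{k=2,4,8,\dots,K}\big(g_{\tau^{[k]}}-g_{\tau^{[k/2]}}\big).$$
As $|\mathcal H_k|\le4^k$, the increment at level $k$ ranges over at most $8^k$ functions. By (9), their second moments are at most $18\Lambda/k$.

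For $m$ functions bounded by one, with second moments at most $s^2$, the expected largest deviation of a sample mean from its expectation is at most
$$C\big(s\sqrt{\log(1+m)/N}+\log(1+m)/N\big)$$
(van der Vaart, 1998, Lemma 19.33). Level $k$ thus contributes at most a constant times $\sqrt{\Lambda/N}+k/N$. Summing over levels, the expected uniform deviation over $\mathcal H_K$ is $O(\log N/\sqrt N)$. Each $\hat\tau_i$ falls short of the optimum in $\mathcal H_K$ by at most twice the uniform deviation. The second half of the sample adds an expected error of at most $2/\sqrt N$.

*Computation.* An element of $\mathcal H_K$ is a monotone grid path from $(0,0)$ to $(1,1)$ that stays weakly below the diagonal. Its total replay revenue is a sum of edge costs:

- The horizontal edge over cell $l$ at height $m/K$ costs $m/K$ times the number of observations with $x$ in cell $l$ and $y\le m/K$.
- The vertical edge at $l/K$ from height $m/K$ to $(m+1)/K$ costs $l/K$ times the number of observations with $y\in(m/K,(m+1)/K]$ and $x$ in cells $0,\dots,l-1$.

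Cumulative counts give all of the costs in $O(N+K^2)$ operations. Maximizing the sample mean of $g_\tau$ is then a shortest path problem on an acyclic graph with $O(K^2)=O(N)$ edges. ∎

Rejecting common values when the lower confidence bound is positive gives a test of level $\delta$. By Theorem 4, it is consistent against every bounded positive bid density that the model cannot generate.

## 6 Conclusion

With two bidders, a pure common value is strongly testable even when information is unrestricted. Its implications are the handicap inequalities, and their violation measures how different the bidders' values must be. With three or more bidders, a smooth positive bid density can be rejected only through further assumptions on the value distribution.

The scope of these results has three limits. The inequalities hold for every bid distribution on $[0,1]^2$, but we prove sufficiency only for positive densities. The values constructed in Theorem 4 may be unbounded, so a known upper bound can add restrictions. For $n\ge3$, we have characterized the content of nonnegativity only for i.i.d. bids.

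## References

D. Bergemann, B. Brooks, and S. Morris. First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica*, 85:107–143, 2017.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11:487–522, 2016.

H. Cheng and G. Tan. Asymmetric common-value auctions with applications to private-value auctions with resale. *Economic Theory*, 45:253–290, 2010.

L. Doval, R. Eilat, T. Liu, and Y. Zhou. Revealed information. arXiv:2411.13293, 2025.

R. Engelbrecht-Wiggans, P. Milgrom, and R. Weber. Competitive bidding and proprietary information. *Journal of Mathematical Economics*, 11:161–169, 1983.

A. Galichon and M. Henry. Set identification in models with multiple equilibria. *Review of Economic Studies*, 78:1264–1298, 2011.

E. Guerre, I. Perrigne, and Q. Vuong. Optimal nonparametric estimation of first-price auctions. *Econometrica*, 68:525–574, 2000.

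I. Hafalir and V. Krishna. Asymmetric auctions with resale. *American Economic Review*, 98:87–112, 2008.

P. Haile, H. Hong, and M. Shum. Nonparametric tests for common values at first-price sealed-bid auctions. NBER Working Paper 10105, 2003.

K. Hendricks, J. Pinkse, and R. Porter. Empirical implications of equilibrium bidding in first-price, symmetric, common value auctions. *Review of Economic Studies*, 70:115–145, 2003.

K. Hendricks and R. Porter. An empirical study of an auction with asymmetric information. *American Economic Review*, 78:865–883, 1988.

T. Kamae, U. Krengel, and G. O'Brien. Stochastic inequalities on partially ordered spaces. *Annals of Probability*, 5:899–912, 1977.

J.-J. Laffont and Q. Vuong. Structural analysis of auction data. *American Economic Review*, 86(2):414–420, 1996.

R. Nau and K. McCardle. Coherent behavior in noncooperative games. *Journal of Economic Theory*, 50:424–444, 1990.

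S. Parreiras. Affiliated common value auctions with differential information: The two bidder case. *Contributions to Theoretical Economics*, 6(1), 2006.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

V. Syrgkanis, E. Tamer, and J. Ziani. Inference on auctions with weak assumptions on information. arXiv:1710.03830, 2017.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Proof of Lemma 8

Each $r_j$ has integral zero, so $|r_j|\le\Lambda$. Start with all $h_i=0$.

For each $j<n$, choose an index $i\notin\{j,n\}$, which is possible because $n\ge3$. Add $r_j(t_j)-r_j(t_n)$ to $h_i$. This function changes sign when $t_j$ and $t_n$ are exchanged, so its image under the maximum is zero. Its $t_j$-marginal is $r_j$, its $t_n$-marginal is $-r_j$, and its other marginals vanish.

Property 2 now holds for every $j<n$. For $j=n$, the missing amount is $r=\sum_{j=1}^nr_j$. This function is $n\Lambda$-Lipschitz, has integral zero, and vanishes at $1$. Hence
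$$\zeta(z)=\frac{r(z)}{1-\max(z,1/2)}$$
is bounded by $2n\Lambda$ on $[0,1)$. Define
$$\kappa(y,z)=1\{y>\tfrac12\}\Big[\zeta(z)\,1\{z<y\}-2\cdot1\{z<\tfrac12\}\int_0^y\zeta\Big].$$
Then $\int_0^1\kappa(y,z)\,dz=0$ for every $y$. By Fubini's theorem, $\int_{1/2}^1\int_0^y\zeta(z)\,dz\,dy=\int_0^1r=0$. It follows that $\int_0^1\kappa(y,z)\,dy=r(z)$.

Add to $h_1$ the function
$$\kappa(t_2,t_n)\prod_{k=3}^{n-1}2\cdot1\{t_k<\tfrac12\}.$$
Wherever it is nonzero, the largest coordinate is $t_2$. Its integral over $t_n$ vanishes identically. So its image under the maximum is zero, and so are all of its marginals except the $t_n$-marginal, which equals $r$. Both properties now hold, and every function added is bounded by a constant depending only on $n$, times $\Lambda$. ∎
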